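# Simultaneous inference for conditional expected shortfall under nearly minimal moment and mixing conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai and Wang (2008) proved that a weighted double kernel estimator of conditional expected shortfall is asymptotically normal at one covariate value and one tail level. This paper extends their result to the whole expected shortfall surface, over an interior cube of $d$ covariates and a compact range of levels. The data are stationary and strongly mixing at rate $t^{-a}$, $a\ge1$, and losses have $q>2$ conditional moments. The bandwidth satisfies $h^d=n^{-\gamma+o(1)}$, and standard smoothness and design conditions are imposed. If $1/a+1/q<1/2$ or $\gamma>(a+q)/\{q(a+1)\}$, the maximal deviation of a block-trimmed version of the estimator has a Gaussian approximation with the original variance. A multiplier bootstrap then gives asymptotically exact confidence bands after undersmoothing. If both inequalities are strictly reversed at $\gamma=d/(d+4)$, no estimator attains the rate $n^{-2/(d+4)}$ over the model, even at one point. The untrimmed estimator is pointwise asymptotically normal under the same conditions, but can fail uniformly.

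*Keywords:* Confidence band; Expected shortfall; Heavy tails; Minimax lower bound; Strong mixing; Weighted double kernel.

## 1. Introduction

Value-at-risk (VaR) and expected shortfall (ES) are the standard summaries of the upper tail of a loss distribution. Their conditional versions, CVaR and CES, describe how risk responds to the state of the market. Many questions about this response concern a whole curve, for example whether it is U-shaped or whether a parametric model fits it. Pointwise confidence intervals cannot answer them. Moreover, losses are serially dependent and may have few moments, so a useful theory should ask for little in either respect.

Kernel estimation of CES goes back to Scaillet (2005). Cai and Wang (2008) combined smoothing in the response with the empirical likelihood weights of Hall et al. (1999) and Cai (2002). The result is the weighted double kernel local linear (WDKLL) estimator, and their Theorem 4 gives its pointwise normal limit under strong mixing. Kato (2012) studied a version without response smoothing, Linton and Xiao (2013) treated infinite variance, and Martins-Filho et al. (2018) treated extreme levels in location-scale models. Olma (2021) obtained a better bias expression for independent data. These limit theorems are pointwise. Escanciano (2020) studied uniform rates under $\beta$-mixing, without a limit distribution. Simultaneous bands for time series regression were developed by Zhao and Wu (2008) and Liu and Wu (2010), for mean and volatility functions of causal processes.

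This paper makes three contributions, under the regularity conditions of Section 3.

1. The main one is a uniform version of Cai and Wang's theorem. We compute their estimator on separated blocks, discard a few outlying blocks at each covariate value, and average the rest. The maximal deviation of this estimator over interior covariate values and a compact range of levels behaves like that of a Gaussian field (Theorem 2). This yields confidence bands (Theorem 4).
2. The moment and mixing condition needed for this is weaker than the one Cai and Wang use at a single point. It also gives the pointwise limit of their own estimator (Theorem 1).
3. At the rate-optimal bandwidth the condition cannot be relaxed for any estimator, except possibly on its boundary (Theorem 3).

Thus, apart from that boundary, simultaneous inference needs no more moments and no faster mixing than rate-optimal estimation at one point. Some modification of the original estimator is necessary for this (Proposition 1).

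Several ideas are borrowed. Robust aggregation of block estimates is the median-of-means principle. Ben-Hamou and Guyader (2023) used it to obtain deviation bounds in nonparametric regression, as did Lovas and Tukora (2026) under strong mixing. Resende (2024) and Liu and Lopes (2024) showed that trimming or truncation restores high-dimensional Gaussian approximation for independent heavy-tailed data. Our proofs use the Lindeberg method of Rio (1995), applied to kernel sums by Coulon-Prieur and Doukhan (2000), and the smooth maximum of Chernozhukov et al. (2013).

Section 2 defines the estimators and Section 3 states their properties. Section 4 treats bands, bandwidths and an example. Section 5 proves the theorems, and the Appendix proves the lemmas.

## 2. Nonparametric estimating procedures

Let $(X_t,Y_t)$, $1\le t\le n$, come from a strictly stationary process, where $Y_t$ is the loss and $X_t\in\mathbb R^d$. Write $g$ for the density of $X_t$, and $S(y|x)$ and $f(y|x)$ for the conditional survival function and density of $Y_t$. Let $v_p(x)=S^{-1}(p|x)$ be the CVaR and put $\Pi(v|x)=E[(Y_t-v)_+\mid X_t=x]$. By Rockafellar and Uryasev (2000), the CES is

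$$\mu_p(x)=\min_v\{v+\Pi(v|x)/p\},\tag{1}$$

and the minimum is attained at $v_p(x)$. We study it for $\theta=(x,p)$ in $\Theta=[0,1]^d\times\mathcal P$, where $\mathcal P=[p_0,p_1]\subset(0,1)$.

Take kernels $W$ and $K$ and bandwidths $h>0$ and $h_0\ge0$. Put $u_t=(X_t-x)/h$ and $\zeta_t=u_tW(u_t)$. Let $\hat\lambda$ maximize $\sum_t\log(1+\lambda'\zeta_t)$, and let $w_t$ be proportional to $W(u_t)/(1+\hat\lambda'\zeta_t)$ with $\sum_t w_t=1$. Then $w_t\ge0$ and $\sum_t w_t(X_t-x)=0$. The WDKLL estimator can be written as

$$\hat\mu_p(x)=\min_v\{v+\hat\Pi(v|x)/p\},\qquad \hat\Pi(v|x)=\sum_tw_t\int(Y_t+h_0s-v)_+K(s)\,ds.\tag{2}$$

For $d=1$ and $h_0>0$ this is formula (9) of Cai and Wang (2008). If there is no unique maximizer $\hat\lambda$, we use the standard normal ES instead.

To define the trimmed estimator, set

$$k=\lceil(\log n)^8\rceil,\qquad J=\lceil\log n\rceil,\qquad m=\lfloor n/k\rfloor-\lfloor n/k^2\rfloor .$$

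For $1\le j\le k$, block $j$ consists of the $m$ observations after time $(j-1)\lfloor n/k\rfloor$. Let $\hat\mu^{(j)}_p(x)$ be (2) computed from block $j$, with the same $h$ and $h_0$. Let $\Lambda$ be the regular grid in $[0,1]^d$ with spacing $1/\lceil k/h\rceil$. For $x\in\Lambda$ put

$$D_j(x)=\sup_{p\in\mathcal P}\big|\hat\mu^{(j)}_p(x)-\operatorname{median}_{i\le k}\hat\mu^{(i)}_p(x)\big|.$$

Delete the $J$ blocks with the largest $D_j(x)$, breaking ties by index, and let $\mathcal R(x)$ be the set that remains. Define

$$\tilde\mu_p(x)=\frac1{k-J}\sum_{j\in\mathcal R(x)}\hat\mu_p^{(j)}(x),\qquad x\in\Lambda,\tag{3}$$

and extend $\tilde\mu_p$ to $[0,1]^d$ by multilinear interpolation.

At each $x$, this is a convex combination of ES curves with coefficients that do not depend on $p$. It is therefore the ES curve of the distribution whose quantile function is the same combination of the block quantile functions. So, like the WDKLL estimator, it always comes from a genuine distribution.

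## 3. Statistical properties

Write $\varphi=h^d$, $\bar h=h+h_0$ and $\kappa=1/a+1/q$. On $\mathbb R^d$, $|\cdot|$ is the maximum norm. Fix $M\ge1$, $a\ge1$ and $q>2$, and let $\mathcal U$ be the open $1/M$-neighborhood of $[0,1]^d$. Let $\mathcal C$ be the class of stationary laws that satisfy Assumption A.

**Assumption A.**

- **A1.** On $\mathcal U$, $1/M\le g\le M$ and $|g(x)-g(z)|\le M|x-z|^{1/M}$.
- **A2.** For cubes $B,B'\subset\mathcal U$ of side $r$, $P(X_0\in B,X_t\in B')$ is at most $Mr^{2d}$ if $t\ge d$, and at most $Mr^{d+1}$ if $1\le t<d$.
- **A3.** The strong mixing coefficients satisfy $\alpha(t)\le Mt^{-a}$, and $E[(Y_t)_+^q\mid X_t=x]\le M$ on $\mathcal U$.
- **A4.** For each $(x,p)\in\Theta$, $|v_p(x)|\le M$. On the set $\{|v-v_p(x)|<1/M,\ |z-x|<1/M\}$, the function $\Pi(v|z)$ is twice continuously differentiable, its first and second derivatives are bounded by $M$, and $f(v|z)=\partial_v^2\Pi(v|z)\ge1/M$.

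**Assumption B.**

- **B1.** $W$ and $K$ are symmetric densities supported in $[-1,1]^d$ and $[-1,1]$, and $W$ is Lipschitz on $\mathbb R^d$.
- **B2.** $\varphi=n^{-\gamma+o(1)}$ for some $\gamma<1$, and $n\varphi\bar h^4=O(\log n)$.
- **B3.** Either $\kappa<1/2$ or $\gamma>(a+q)/\{q(a+1)\}$.

**Remark 1.** A2 follows from bounded joint densities, and it allows $X_t=(Y_{t-1},\dots,Y_{t-d})$. B2 forces $\gamma\ge d/(d+4)$. The threshold in B3 is the reciprocal of the exponent in the Fuk–Nagaev inequality of Rio (2017).

We center the estimators at the smoothed target $\bar\mu_p(x)$, defined by (1) with $\Pi$ replaced by

$$\bar\Pi(v|x)=\iint\Pi(v-h_0s|x+hu)W(u)K(s)\,du\,ds .$$

Lemma 1 shows that $\bar\mu_p-\mu_p=O(\bar h^2)$ uniformly. For a function $\xi$ of $(z,y)$ put $\|\xi\|^2=\varphi^{-1}E\xi^2(X_0,Y_0)$. Let $W_x=W((z-x)/h)$ and $e_v=(y-v)_+-\Pi(v|z)$, and define

$$\xi_\theta=\frac{W_xe_{v_p(x)}}{\|W_xe_{v_p(x)}\|},\qquad \sigma_n(\theta)=\frac{\|W_xe_{v_p(x)}\|}{p\,g(x)} .$$

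Let $Z_n$ be the continuous centered Gaussian field on $\Theta$ with covariance $\Gamma(\theta,\theta')=\varphi^{-1}E[\xi_\theta\xi_{\theta'}]$. It has unit variance. Finally, put

$$B_\mu=\frac{h^2}{2p}\int u'\nabla_x^2\Pi(v_p(x)|x)u\,W(u)du+\frac{h_0^2}{2p}f(v_p(x)|x)\int s^2K(s)ds,$$

$$\sigma_\mu^2=\frac{\operatorname{Var}\{(Y_t-v_p(x))_+\mid X_t=x\}}{p^2g(x)}\int W^2(u)du.$$

For $d=1$ these are the bias and variance in Theorem 4 of Cai and Wang (2008). We begin with their estimator at one point.

**Theorem 1.** *Under Assumptions A and B, there are $C,\varepsilon>0$ such that, for all laws in $\mathcal C$ and all $\theta\in\Theta$,*

$$\sup_t\Big|P\Big(\sqrt{n\varphi}\,\{\hat\mu_p(x)-\bar\mu_p(x)\}/\sigma_n(\theta)\le t\Big)-\Phi(t)\Big|\le Cn^{-\varepsilon}.$$

*Suppose also that the law is fixed, $n\varphi\bar h^4=O(1)$, and $z\mapsto\operatorname{Var}\{(Y_t-v_p(x))_+\mid X_t=z\}$ is continuous at $x$. Then*

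$$\sqrt{n\varphi}\,\{\hat\mu_p(x)-\mu_p(x)-B_\mu\}\to N(0,\sigma_\mu^2).\tag{4}$$

*If $\kappa<1/2$, then (4) remains true when B2 is replaced by $\bar h\to0$ and $n\varphi\to\infty$, $W$ is bounded rather than Lipschitz, and $g$ is continuous at $x$ rather than Hölder.*

**Remark 2.** Conditions B3 and B5 of Cai and Wang imply $\kappa<1/2$. In their notation, take $q=\delta_3$ and $u=1/\delta_2<1/2$. Since $\alpha$ is monotone, these two conditions give $\alpha(t)=O(t^{-a})$ with $1/a<(1-2u)/(2-2u)$ and $1/a\le2(u-1/q)$. Hence $\kappa\le u+1/(2a)<1/2$.

Their B2, B4 and the bandwidth restriction in B5 are not needed here. Our second alternative also covers some $a\le2$, which they exclude; an example is $d=4$, $a=2$, $q>4$. We do make explicit some requirements that their formulas and proof use: a positive conditional density, the continuity conditions above, and $n\varphi\bar h^4=O(1)$.

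The main result follows.

**Theorem 2.** *Under Assumptions A and B, uniformly over $\mathcal C$,*

$$\sup_t\left|P\left(\sup_{\theta\in\Theta}\frac{\sqrt{n\varphi}\,|\tilde\mu_p(x)-\bar\mu_p(x)|}{\sigma_n(\theta)}\le t\right)-P\Big(\sup_{\theta\in\Theta}|Z_n(\theta)|\le t\Big)\right|\to0 .$$

*In particular, $\sup_\Theta|\tilde\mu_p(x)-\mu_p(x)|=O_P\big(\sqrt{\log n/(n\varphi)}+\bar h^2\big)$.*

**Remark 3.** The centering and scale are those of Theorem 1, so trimming costs nothing to first order. Nothing is added to the assumptions in passing from one point to the surface.

Next we show that B3 is essentially necessary.

**Theorem 3.** *Suppose that $\kappa>1/2$ and $d/(d+4)<(a+q)/\{q(a+1)\}$, and let $M$ be sufficiently large. There is $\varepsilon>0$ such that, for each $(x,p)\in\Theta$,*

$$\liminf_{n\to\infty}\ \inf_{\check\mu}\ \sup_{P\in\mathcal C}P\big(|\check\mu-\mu_p(x)|\ge n^{-2/(d+4)+\varepsilon}\big)\ge\tfrac12,$$

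*where the infimum is over all estimators.*

**Remark 4.** At $\gamma=d/(d+4)$, Theorems 2 and 3 cover all pairs $(a,q)$ with $a\ge1$ and $q>2$, except those on the boundary of region B3. We do not settle that boundary. If $\kappa\ge1/2$, then $(a+q)/\{q(a+1)\}>1/3$. So for $d\le2$ the dividing curve is simply $1/a+1/q=1/2$.

## 4. Applications

### 4.1. Confidence bands

For $x\in\Lambda$ define

$$\widehat{se}^2(\theta)=k^{-2}\sum_{j\in\mathcal R(x)}\{\hat\mu^{(j)}_p(x)-\tilde\mu_p(x)\}^2,$$

and extend $\widehat{se}$ by multilinear interpolation. Let $\mathcal P_n$ consist of $k+1$ equally spaced points from $p_0$ to $p_1$, and put $\Theta_n=\Lambda\times\mathcal P_n$. Draw independent standard normal variables $\epsilon_1,\dots,\epsilon_k$. For $\eta\in(0,1)$, let $c^*$ be the $(1-\eta)$-quantile, given the data, of

$$\max_{\theta\in\Theta_n}\frac{\big|\sum_{j\in\mathcal R(x)}\epsilon_j\{\hat\mu^{(j)}_p(x)-\tilde\mu_p(x)\}\big|}{k\,\widehat{se}(\theta)} .$$

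**Theorem 4.** *Under Assumptions A and B, uniformly over $\mathcal C$,*

$$P\big(|\tilde\mu_p(x)-\bar\mu_p(x)|\le c^*\widehat{se}(\theta)\text{ for all }\theta\in\Theta\big)\to1-\eta ,$$

*and the maximal width of the band is $O_P(\sqrt{\log n/(n\varphi)})$. If $n\varphi\bar h^4\log n\to0$, the same holds with $\mu_p$ in place of $\bar\mu_p$.*

### 4.2. Bandwidth selection

Suppose B3 holds at $\gamma=d/(d+4)$, and take $h_0\le h$. The choice $h=(\log n/n)^{1/(d+4)}$ gives the uniform error $O_P((\log n/n)^{2/(d+4)})$. This is the optimal rate for twice differentiable mean regression with independent data (Stone, 1982). The choice $h=\{n(\log n)^2\}^{-1/(d+4)}$ gives exact asymptotic coverage of $\mu_p(x)$, at a logarithmic cost in width.

These statements are asymptotic. The value of $k$ was chosen to simplify the proofs and is far too large for ordinary sample sizes. We make no finite-sample claims.

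### 4.3. An example

Theorem 2 is false for the untrimmed estimator.

**Proposition 1.** *Assume B1, B2, $W(0)>0$ and $2<q<2/(1-\gamma)$. There is an i.i.d. model that satisfies Assumption A for every $a$ (with $M$ large) and in which, for each $p\in\mathcal P$ and some $\varepsilon>0$,*

$$P\Big(\sup_{x\in[0,1]^d}\sqrt{n\varphi}\,|\hat\mu_p(x)-\bar\mu_p(x)|\ge n^\varepsilon\Big)\to1.$$

At $\gamma=d/(d+4)$ this covers all $2<q<2+d/2$.

## 5. Proofs of theorems

Below, $C,c,\varepsilon$ are positive constants that may change from line to line. They do not depend on $n$, on $\theta$ or on the law in $\mathcal C$, and $n$ is large. By B2, $\bar h\le n^{-\varepsilon}$ and $n\varphi\ge n^\varepsilon$. We first list four lemmas, which are proved in the Appendix.

**Lemma 1.** *(i) The function $v_p(x)$ is Lipschitz on $\Theta$, $c\le\sigma_n\le C$, and $\|\xi_\theta-\xi_{\theta'}\|\le C(|x-x'|/h+|p-p'|)$. If $|x-x'|\le h/k$, then $\sigma_n(x,p)/\sigma_n(x',p)=1+O(1/k)$.*

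*(ii) The minimizer $\bar v_p(x)$ defining $\bar\mu_p(x)$ is within $C\bar h$ of $v_p(x)$. Also $|\bar\mu_p-\mu_p|\le C\bar h^2$, and the second derivatives of $\bar\mu_p(\cdot)$ are bounded by $C$. For a fixed law, $\bar\mu_p(x)-\mu_p(x)=B_\mu+o(\bar h^2)$.*

In the next two lemmas the sample is any stretch of $m$ consecutive observations, where $m$ may be any integer in $[n/(2k),n]$. Put

$$\mathbb A(\xi)=(m\varphi)^{-1}\sum_t\xi(X_t,Y_t),\qquad\mathbb G(\xi)=\sqrt{m\varphi}\,\{\mathbb A(\xi)-E\mathbb A(\xi)\}.$$

Call $\xi$ *local* if $E|\xi(X_0,Y_0)|^q\le C\varphi$ and $\xi(z,y)=0$ for $z$ outside a union of two cubes of side $2h$ in $\mathcal U$. Let $\mathcal N$ be a standard normal variable.

**Lemma 2.** *For every local $\xi$ and every 1-Lipschitz $F$, $|EF(\mathbb G(\xi))-EF(\|\xi\|\mathcal N)|\le Cn^{-\varepsilon}$.*

**Lemma 3.** *Fix $x\in[0,1]^d$.*

*(i) For each $\tau\ge1$ there is a function $H\ge0$ of the stretch, with $EH\le C(n^{-\varepsilon}+e^{-c\tau^2})$, such that for all $p,p'\in\mathcal P$,*

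$$|\mathbb G(\xi_{x,p})|\le C\tau+H,\qquad|\mathbb G(\xi_{x,p})-\mathbb G(\xi_{x,p'})|\le C\tau|p-p'|+H.$$

*(ii) Outside an event of probability $Cn^{-\varepsilon}$, $\hat\lambda$ exists and is unique, $\sum_tW(u_t)/(1+\hat\lambda'\zeta_t)\asymp m\varphi$, and*

$$\sup_{p\in\mathcal P}\big|\sqrt{m\varphi}\,\{\hat\mu_p(x)-\bar\mu_p(x)\}/\sigma_n(x,p)-\mathbb G(\xi_{x,p})\big|\le Cn^{-\varepsilon}.$$

Write $d_K$ for the Kolmogorov distance between the laws of two real random variables.

**Lemma 4.** *Let $\tau=\log k$ and $N\le n$. Let $V_1,\dots,V_k$ be centered vectors in $\mathbb R^N$ with $\|V_j\|_\infty\le C\tau$. Suppose the strong mixing coefficient between $V_j$ and $(V_1,\dots,V_{j-1})$ is at most $\bar\alpha$, where $N\bar\alpha\le n^{-\varepsilon}$. Let $Z\sim N(0,\Gamma)$ have unit variances, and suppose $\|EV_jV_j'-\Gamma\|_{\max}\le1/k$ for all $j$. Then:*

*(i) $\sup_tP(|\,\|Z\|_\infty-t|\le\delta)\le C\delta\sqrt{\log n}$ for all $\delta>0$;*

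*(ii) $d_K(\|k^{-1/2}\sum_jV_j\|_\infty,\|Z\|_\infty)\to0$;*

*(iii) $\|k^{-1}\sum_jV_jV_j'-\Gamma\|_{\max}=O_P(\tau^2\sqrt{\log n/k})$;*

*(iv) $d_K(\|Z^*\|_\infty,\|Z\|_\infty)\to0$ uniformly over centered Gaussian $Z^*$ whose covariance is within $(\log n)^{-3}$ of $\Gamma$ entrywise.*

**Proof of Theorem 1.** Take $m=n$. Approximating indicators by Lipschitz functions in Lemma 2 gives $d_K(\mathbb G(\xi_\theta),\mathcal N)\le Cn^{-\varepsilon}$. Lemma 3(ii) then gives the first claim. Under the additional conditions $\sigma_n\to\sigma_\mu$, and Lemma 1(ii) gives (4).

For the last claim put $r_n=\bar h+(n\varphi)^{-1}+\sup_{|z-x|\le h}|g(z)-g(x)|$, which tends to zero. Case 1 in the proof of Lemma 2 gives the bound $Cr_n^\varepsilon$. The proof of Lemma 3 uses the bandwidths and the continuity of $g$ only through $r_n$ and the bound on $n\varphi\bar h^4$. It does not use the Lipschitz property of $W$. It therefore holds with $n^{-\varepsilon}$ and $\log n$ replaced by $r_n^\varepsilon$ and $\log(1/r_n)$, and (4) follows as before. $\square$

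**Proof of Theorem 2.** Put $\tau=\log k$, $N=|\Theta_n|=n^{\gamma+o(1)}$ and $\bar\alpha=\alpha(\lfloor n/k^2\rfloor)$. Since $a\ge1>\gamma$, we have $N\bar\alpha\le n^{-\varepsilon}$. Let $G_j(\theta)$ be $\mathbb G(\xi_\theta)$ computed on block $j$, and put

$$T_j(\theta)=\sqrt{m\varphi}\,\{\hat\mu^{(j)}_p(x)-\bar\mu_p(x)\}/\sigma_n(\theta).$$

*Step 1: few blocks are bad.* Call block $j$ *good* at $x\in\Lambda$ if $\sup_p|T_j-G_j|\le1/k$ and the variable $H$ of Lemma 3(i) is at most $1/k$. By Lemma 3, a block is bad with probability at most $Ck(n^{-\varepsilon}+e^{-c\tau^2})\le k^{-3}$. On a good block, $|G_j|$ and $|T_j|$ are at most $C_1\tau$ for a fixed $C_1\ge1$. They also change by at most $C\tau/k$ when $p$ changes by at most $1/k$.

Let $I_j$ indicate that block $j$ is bad at $x$. Then $E|E(I_j\mid I_1,\dots,I_{j-1})-EI_j|\le2\bar\alpha$. So the law of $(I_j)$ is within $2k\bar\alpha$ of the product law in total variation. Let $\mathcal E$ be the event that fewer than $J$ blocks are bad at every $x\in\Lambda$. It follows that

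$$P(\mathcal E^c)\le|\Lambda|\,(k^J k^{-3J}+2k\bar\alpha)\to0 .$$

*Step 2: reduction to a bounded sum.* Work on $\mathcal E$. Most blocks are good, so the median curve is within $C\tau/\sqrt{m\varphi}$ of $\bar\mu_p(x)$. Hence every good block has $\sqrt{m\varphi}D_j(x)\le C_2\tau$, for a constant $C_2$. Fewer than $J$ blocks violate this bound, so all of those are deleted. Therefore $U_j(\theta)=T_j(\theta)1\{j\in\mathcal R(x)\}$ satisfies $|U_j|\le C\tau$ for every $j$.

Let $\chi$ be the projection onto $[-C_1\tau,C_1\tau]$, and set $V_j(\theta)=\chi(G_j(\theta))-E\chi(G_j(\theta))$ for $\theta\in\Theta_n$. Lemma 2 gives $|E\chi(G_j)|\le Cn^{-\varepsilon}$. Let $p^*$ be a point of $\mathcal P_n$ nearest to $p$. At each $x\in\Lambda$, all but $2J$ blocks are both good and retained. Consequently

$$\sum_{j=1}^k|U_j(x,p)-V_j(x,p^*)|\le CJ\tau\qquad(x\in\Lambda,\ p\in\mathcal P).\tag{5}$$

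Write $\tilde T=\sqrt{n\varphi}(\tilde\mu_p-\bar\mu_p)/\sigma_n$. On $\Lambda\times\mathcal P$ we have $\tilde T=k^{-1/2}\{1+O(J/k)\}\sum_jU_j$, which is $O(\tau\sqrt k)$.

Between grid points, the interpolation error of $\bar\mu_p$ is $O(h^2/k^2)$ and $\sigma_n$ changes by a factor $1+O(1/k)$, by Lemma 1. Since $\sqrt{n\varphi}\,h^2=O(\sqrt{\log n})$, (5) gives

$$\sup_\Theta|\tilde T|=\Big\|k^{-1/2}\sum_jV_j\Big\|_\infty+O(J\tau/\sqrt k).\tag{6}$$

The error term is $o(1/\sqrt{\log n})$.

*Step 3: covariances.* Put $L(z)=\min(z^2,4C_1^2\tau^2)$, which is $C\tau$-Lipschitz. If $|z|,|z'|\le C_1\tau$, then

$$\chi(z)\chi(z')=\{L(z+z')-L(z-z')\}/4 .$$

Otherwise the two sides differ by at most $C\tau^2$. Apply Lemma 2 to $\xi_\theta$, $\xi_{\theta'}$ and $\xi_\theta\pm\xi_{\theta'}$. This yields

$$|EV_j(\theta)V_j(\theta')-\Gamma(\theta,\theta')|\le C\tau^2(n^{-\varepsilon}+e^{-c\tau^2})\le1/k .$$

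Thus Lemma 4 applies, with $Z$ the restriction of $Z_n$ to $\Theta_n$.

*Step 4: conclusion.* Lemma 1(i) and Dudley's entropy bound give

$$E\big(\sup_\Theta|Z_n|-\|Z\|_\infty\big)\le Ck^{-1}\sqrt{\log n}.$$

By Lemma 4(i), errors of order $o_P(1/\sqrt{\log n})$ do not affect the limiting Kolmogorov distance. The first claim now follows from (6) and Lemma 4(ii). The rate follows from $E\|Z\|_\infty\le C\sqrt{\log n}$ and Lemma 1. $\square$

**Proof of Theorem 3.** We construct two laws that differ in the frequency of rare and persistent episodes of large losses. Call the target point $x_0$ and put $\gamma_0=d/(d+4)$. The hypothesis says that $\gamma_0<\kappa\min\{2\gamma_0,a/(a+1)\}$. Choose $\gamma<\gamma_0$ with $\gamma_0<\kappa\min\{2\gamma,a/(a+1)\}$. In this proof set $\varphi=h^d=n^{-\gamma}$ and

$$\pi=\max\{\varphi^2,n^{-a/(a+1)}\},\qquad\rho=\varphi\pi^{-1/2},\qquad L=\pi^{-1/a},\qquad y=\pi^{-1/(2q)},$$

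$$\Delta=\min\{h^2,n^{-1/2}\pi^{-\kappa/2}\}/\log n .$$

By the choice of $\gamma$, $\Delta\ge n^{-2/(d+4)+2\varepsilon}$ for some $\varepsilon>0$. Put $\pi_0=\pi$ and $\pi_1=\pi+\Delta\pi^{1/2}/y$. Then

$$(\pi_1-\pi)/\pi\le(n\pi^{1+1/a})^{-1/2}/\log n\le1/\log n.\tag{7}$$

*Construction.* Let $\omega$ be a smooth density supported in $[-1,1]^d$ with $\omega(0)>0$, and put $b=3^d\|\omega\|_\infty\pi^{1/2}$. Define two laws under which $X$ and $Y$ are independent.

- Under $\bar P$, $X$ is uniform on $[-1,2]^d$ and $Y$ has law $\bar F=(1-b)N(0,1)+bN(y,1)$.
- Under $Q$, $X$ has density $\varphi^{-1}\omega((\cdot-x_0)/h)$ and $Y\sim N(y,1)$.

Since $\bar P\ge\pi\rho Q$, both $Q_0=(\bar P-\pi\rho Q)/(1-\pi\rho)$ and $Q_1=(1-\rho)Q_0+\rho Q$ are probability laws.

Under $P_i$, $i=0,1$, let $(I_t)$ be a stationary chain on $\{0,1\}$. At each step it is redrawn from Bernoulli$(\pi_i)$ with probability $1/L$, and otherwise it stays put. Given the chain, the observations are independent with laws $Q_{I_t}$.

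The marginal law is $\bar P$ under $P_0$. Under $P_1$ it is $(1-e)\bar P+eQ$, where $e=\Delta\varphi/\{y(1-\pi\rho)\}$. So the conditional law of $Y_t$ under $P_1$ is $(1-u(x))\bar F+u(x)N(y,1)$, where

$$u(x)=e\varphi^{-1}\omega((x-x_0)/h)/g(x).$$

*Both laws belong to $\mathcal C$.* For $j\le2$, the derivatives of order $j$ of $u$ and of $g-3^{-d}$ are $O(\Delta h^{-j}/y)=o(1/y)$. The conditional laws tend uniformly to $N(0,1)$, and $E\{N(y,1)-v\}_+=O(y)$ for bounded $v$. This gives A1 and A4.

By (7), $u\le C\pi^{1/2}$. Hence $(b+u)y^q\le C$, which is the moment bound.

The density of $X_t$ given $I_t$ is at most $C(1+I_t\pi^{-1/2})$. By the Cauchy–Schwarz inequality, $(X_0,X_t)$ has a bounded density. This gives A2.

Past and future are conditionally independent given $(I_0,I_t)$, with laws depending only on $I_0$ and $I_t$ respectively. Therefore

$$\alpha(t)\le|\operatorname{Cov}(I_0,I_t)|\le2\pi\exp(-t/L)\le Ct^{-a}.$$

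*Testing.* Revealing the redrawing times and the values drawn can only increase the Kullback–Leibler divergence. By (7), that divergence is at most

$$(1+n/L)\frac{(\pi_1-\pi)^2}{\pi(1-\pi)}\le\frac C{(\log n)^2}\to0 .$$

By (1), ES is concave under mixtures. It is also at least the mean, and the ES of $\bar F$ is bounded because $by\to0$. So the two values of $\mu_p(x_0)$ differ by at least $u(x_0)(y-C)\ge c\Delta$. By Pinsker's inequality, any estimator errs by $c\Delta/2$ with probability at least $1/2-o(1)$ under one of the two laws. $\square$

**Proof of Theorem 4.** Keep the notation of the proof of Theorem 2, and put $\Delta_n=\tau^2\sqrt{\log n/k}=o((\log n)^{-3})$. On $\Lambda\times\mathcal P$ let

$$\bar T=\frac1{k-J}\sum_jU_j,\qquad\tilde U_j=(T_j-\bar T)1\{j\in\mathcal R(x)\},\qquad\hat\Gamma(\theta,\theta')=\frac1k\sum_j\tilde U_j(\theta)\tilde U_j(\theta').$$

Theorem 2 gives $\sup|\bar T|=O_P(\sqrt{\log n/k})$. Together with (5) and Lemma 4(iii), this shows that uniformly

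$$\hat\Gamma\big((x,p),(x',p')\big)=\Gamma\big((x,p^*),(x',p'^*)\big)+O_P(\Delta_n).$$

On $\Lambda\times\mathcal P$ we have $n\varphi\,\widehat{se}^2/\sigma_n^2=\{n/(km)\}\hat\Gamma(\theta,\theta)$. Hence $\sqrt{n\varphi}\,\widehat{se}/\sigma_n=1+O_P(\Delta_n)$ there, and by Lemma 1(i) on all of $\Theta$. The studentized supremum therefore differs from $\sup_\Theta|\tilde T|$ by $o_P(1/\sqrt{\log n})$. Its Kolmogorov distance from $\|Z\|_\infty$ tends to zero.

Given the data, the bootstrap vector is Gaussian, and its covariance is the correlation matrix of $\hat\Gamma$ on $\Theta_n$. By Lemma 4(iv), with probability tending to one, $c^*$ lies between the $(1-\eta-o(1))$- and $(1-\eta+o(1))$-quantiles of the continuous variable $\|Z\|_\infty$. This gives the coverage, and $c^*=O_P(\sqrt{\log n})$ gives the width.

Under the last condition, $\sqrt{n\varphi}\sup|\bar\mu_p-\mu_p|=o(1/\sqrt{\log n})$. Lemma 4(i) completes the proof. $\square$

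**Proof of Proposition 1.** Choose $q'\in(q,2/(1-\gamma))$. Let $X_t$ be uniform on $[-1,2]^d$, and let $Y_t$ be independent of it with $P(Y_t>y)=y^{-q'}$ for $y\ge1$. Assumption A holds, and so does B3 for large $a$.

Call $t$ *large* if $X_t\in[0,1]^d$ and $Y_t>y_n=n^{1/q'}/\log n$. The number of large indices is binomial with mean of order $(\log n)^{q'}$. Apply Lemma 3, with $\tau=\log n$, at $x=X_t$ to the other $n-1$ observations, and call their estimator $\hat\mu_-$. By independence, the expected number of large indices for which Lemma 3(ii) or $H\le1$ fails is $O(n^{-\varepsilon})$. So with probability tending to one there is a large $t$ for which both hold.

At $x=X_t$ we have $\zeta_t=0$. Adding observation $t$ therefore leaves $\hat\lambda$ unchanged and gives it a weight $w\asymp(n\varphi)^{-1}$. Concavity of (2) yields $\hat\mu_p(x)\ge(1-w)\hat\mu_-+wY_t$. Hence

$$\sqrt{n\varphi}\,\{\hat\mu_p(x)-\bar\mu_p(x)\}\ge c\,y_n/\sqrt{n\varphi}-C\log n\ge n^\varepsilon.\qquad\square$$

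## Appendix. Proofs of lemmas

We use three known inequalities. In the first two, $U$ and $V$ are measurable with respect to $\sigma$-fields whose strong mixing coefficient is $\alpha$.

- For real variables and $1/r+1/s\le1$, $|\operatorname{Cov}(U,V)|\le C\alpha^{1-1/r-1/s}\|U\|_r\|V\|_s$ (Davydov, 1968).
- If $U$ and $V$ take values in a Hilbert space and have norms at most $c_U$ and $c_V$, then $|E\langle U,V\rangle-\langle EU,EV\rangle|\le C\alpha c_Uc_V$, with $C$ absolute (Dehling and Philipp, 1982).
- For martingale differences $D_j$ and $1\le s\le2$, $E|\sum D_j|^s\le2\sum E|D_j|^s$ (von Bahr and Esseen, 1965).

**Proof of Lemma 1.** (i) By A4 and the implicit function theorem, applied to $\partial_v\Pi(v|x)=-p$, the function $v_p(x)$ has bounded first derivatives.

Let $|z-x|\le h$. Given $X_t=z$, the variable $(Y_t-v_p(x))_+$ is zero with probability at least $M^{-2}$. It exceeds $1/(2M)$ with probability at least $M^{-2}/2$. Its variance is thus bounded below, and A3 bounds it above. Hence $c\le\|W_xe_{v_p(x)}\|\le C$. The remaining claims follow from $|e_v-e_{v'}|\le|v-v'|$, the Lipschitz property of $W$, and A1.

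(ii) For $|v-v_p(x)|\le1/(2M)$, the function $\bar\Pi$ satisfies the derivative bounds in A4. Taylor's formula and the symmetry of the kernels give $|\bar\Pi-\Pi|\le C\bar h^2$ and $|\partial_v\bar\Pi-\partial_v\Pi|\le C\bar h$. The first two bounds follow by convexity.

As in (i), $\bar v_p$ has bounded derivatives. Since $\nabla\bar\mu_p(x)=p^{-1}\nabla_x\bar\Pi(\bar v_p(x)|x)$, the second derivatives of $\bar\mu_p$ are bounded.

For a fixed law, symmetry gives $\partial_v(\bar\Pi-\Pi)=o(\bar h)$ at $(v_p(x),x)$, so $\bar v_p-v_p=o(\bar h)$. Then

$$p(\bar\mu_p-\mu_p)=(\bar\Pi-\Pi)(v_p(x)|x)+o(\bar h^2)=pB_\mu+o(\bar h^2).\qquad\square$$

**Proof of Lemma 2.** It suffices to consider $F$ whose first three derivatives are bounded by one. Indeed, Gaussian smoothing at scale $t\le1$ turns a bound $\delta$ for such functions into the bound $C(t+\delta/t^2)$ for Lipschitz functions.

*An inequality for sparse sums.* Let $(V_j,1_{A_j})$ be stationary with mixing coefficients $\alpha'(\cdot)$, and let $V_j=0$ off $A_j$. Suppose $P(A_j)\le C\psi$ and $E|V_j|^q\le C\psi$, where $\psi\le1\le b\psi$ and $b$ is an integer. Put

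$$\eta_j=\frac{V_j-EV_j}{\sqrt{b\psi}},\qquad S_j=\sum_{i=1}^j\eta_i,\qquad\sigma^2=\frac{EV_1^2}\psi,$$

with $S_j=0$ for $j\le0$, and

$$c_i=\Big[\psi^{-1}\min\{\alpha'(i),\,P(A_0\cap A_i)+\psi^2\}\Big]^{1-2/q}.$$

We claim that, for each integer $D\ge1$,

$$|EF(S_b)-EF(\sigma\mathcal N)|\le C\Big\{(b\psi)^{-c}+\psi+\sum_{i\le D}c_i+\sqrt{b\alpha'(D+1)}\Big\}.\tag{A.1}$$

Let $v=E\eta_1^2\le C/b$, $F_j(z)=EF(z+\sqrt{(b-j)v}\,\mathcal N)$ and $\bar q=\min(q,3)$. Taylor's formula shows that $EF_j(S_j)-EF_{j-1}(S_{j-1})$ equals

$$\operatorname{Cov}\{F_j'(S_{j-1}),\eta_j\}+\tfrac12\operatorname{Cov}\{F_j''(S_{j-1}),\min(\eta_j^2,1)\}+O(E|\eta_j|^{\bar q}).$$

The remainders sum to $O((b\psi)^{1-\bar q/2})$. Both covariances have the form $\operatorname{Cov}\{\phi(S_{j-1}),\phi_1(\eta_j)\}$, where $\phi$ is 1-Lipschitz and bounded by one, and $|\phi_1(z)|\le|z|$. Write

$$\phi(S_{j-1})=\sum_{i=1}^D\{\phi(S_{j-i})-\phi(S_{j-i-1})\}+\phi(S_{j-D-1}).$$

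The $i$th difference is at most $|\eta_{j-i}|$ in absolute value. By Davydov's inequality, its covariance with $\phi_1(\eta_j)$ is at most $C\alpha'(i)^{1-2/q}\|\eta_1\|_q^2$. By Hölder's inequality, it is also at most

$$E|\eta_0\eta_i|+(E|\eta_0|)^2\le C(b\psi)^{-1}\{\psi^{2/q}P(A_0\cap A_i)^{1-2/q}+\psi^2\}.$$

So it is at most $Cc_i/b$. The last term contributes at most $C\sqrt{\alpha'(D+1)/b}$. Summing over $j$ and using $bv=\sigma^2+O(\psi)$ proves (A.1).

Now let $B$ be the union of cubes that supports $\xi$, and write $\xi_t=\xi(X_t,Y_t)$.

*Case 1: $\kappa<1/2$.* Apply (A.1) with $V_j=\xi_j$, $A_j=\{X_j\in B\}$, $\psi=\varphi$ and $b=D=m$. Here $a(1-2/q)>2$. Using A2 and splitting the sum at $i=\varphi^{-2/a}$, we obtain

$$\sum_ic_i\le Ch^{1-2/q}+C\sum_i\min(\varphi,i^{-a}/\varphi)^{1-2/q}\le C(h^{1-2/q}+\varphi^{1-2\kappa}).$$

Also $m\alpha(m+1)\le Cm^{1-a}$. All terms in (A.1) are thus $O(n^{-\varepsilon})$.

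*Case 2: $\gamma>(a+q)/\{q(a+1)\}$.* We can choose $\vartheta>1/(a+1)$ with $1-\gamma<(1-\vartheta)(1-1/q)$. Then $\vartheta<\gamma$. Put $\ell=\lceil n^\vartheta\rceil$, $b=\lfloor m/\ell\rfloor$ and $\psi=\ell\varphi$. Both $\psi$ and $b\alpha(\ell)$ are $O(n^{-\varepsilon})$.

Cut the stretch into $b$ consecutive groups of length $\ell$. The leftover observations contribute $O(\psi/\sqrt{m\varphi})$ to $\mathbb G(\xi)$ in $L^1$. Let $\nu_j$ count the visits of $X_t$ to $B$ in group $j$. Split the sum of $\xi_t$ over that group as $V_j+V_j^\circ$, where $V_j$ is the sum multiplied by $1\{\nu_j\le4d\}$.

If $\nu_j>4d$, at least $\nu_j^2/2$ ordered pairs of visits are at distance $d$ or more. So A2 gives $E\nu_j^21\{\nu_j>4d\}\le C\psi^2$. Moreover,

$$|V_j^\circ|\le\nu_j^{1-1/q}1\{\nu_j>4d\}\Big(\sum_{t\text{ in group }j}|\xi_t|^q\Big)^{1/q}.$$

Hölder's inequality gives $\|V_j^\circ\|_s\le C\psi$ for $s=2q/(q+1)$.

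Treat even and odd $j$ separately, and center each $V^\circ_j$ at its conditional mean given the data up to group $j-2$. The von Bahr–Esseen and Davydov inequalities give

$$E\Big|\sum_j(V_j^\circ-EV_j^\circ)\Big|\le C\{b^{1/s}+b\alpha(\ell)^{1-1/s}\}\psi\le Cb^{1/s}\psi .$$

After division by $\sqrt{m\varphi}$, this is at most $n^{\{1-\gamma-(1-\vartheta)(1-1/q)\}/2+o(1)}=O(n^{-\varepsilon})$.

For the $V_j$, apply (A.1) with $A_j=\{\nu_j\ge1\}$ and $D=1$. We have $E|V_j|^q\le C\psi$, $P(A_0\cap A_1)\le C\psi(\psi+h)$ and $\alpha'(2)\le\alpha(\ell)$. Finally, with sums over group $j$,

$$E\Big|V_j^2-\sum_t\xi_t^2\Big|\le C\sum_tE\big[\xi_t^21\{\nu_j\ge2\}\big]\le C\psi(\psi+h)^{1-2/q}.$$

Thus $\sigma^2=\|\xi\|^2+O(n^{-\varepsilon})$. Since $b\psi/(m\varphi)=1-O(1/b)$, the lemma follows. $\square$

**Proof of Lemma 3.** (i) Put $I=[-M-1,M+1]$ and $\iota_r(z,y)=1\{y>r\}-S(r|z)$. Then $e_v-e_{v'}=\int_v^{v'}\iota_r\,dr$. Define

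$$H_0=(|\mathbb G(W_xe_0)|-\tau)_++\int_I(|\mathbb G(W_x\iota_r)|-\tau)_+\,dr .$$

Lemma 2 gives $EH_0\le C(n^{-\varepsilon}+e^{-c\tau^2})$. For $v,v'\in I$,

$$|\mathbb G(W_xe_v)|\le C\tau+H_0,\qquad|\mathbb G(W_xe_v)-\mathbb G(W_xe_{v'})|\le\tau|v-v'|+H_0.\tag{A.2}$$

Both $v_p(x)$ and $1/\|W_xe_{v_p(x)}\|$ are bounded and Lipschitz in $p$. So (i) holds with $H=CH_0$.

(ii) Call a variable *negligible* if it is at most $Cn^{-\varepsilon}$ in absolute value outside an event of probability $Cn^{-\varepsilon}$. We use (A.2) with $\tau=\log n$, so that $H_0$ is negligible.

*The weights.* Let $\zeta=uW(u)$ with $u=(z-x)/h$. By Lemma 2, A1 and symmetry, the following are negligible:

$$\mathbb A(W_x)-g(x),\qquad\mathbb A(\zeta),\qquad\mathbb A(\zeta\zeta')-g(x)\int uu'W^2(u)\,du.$$

For small $|\lambda|$,

$$\mathbb A\{\log(1+\lambda'\zeta)\}\le\lambda'\mathbb A(\zeta)-\lambda'\mathbb A(\zeta\zeta')\lambda/4.$$

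Hence there is a deterministic $r_0=n^{-\varepsilon}$ such that, outside an event of probability $Cn^{-\varepsilon}$, this strictly concave function is negative on $\{|\lambda|=r_0\}$. It vanishes at zero, so it has a unique maximizer, and $|\hat\lambda|\le r_0$. Put $W^\lambda=W_x/(1+\lambda'\zeta)$. Since $|W^{\hat\lambda}-W_x|\le Cr_0W_x$, the difference $\mathbb A(W^{\hat\lambda})-g(x)$ is negligible.

*The stochastic part.* Suppose $W_x\phi$ is local. Expand $W^\lambda-W_x=W_x\sum_{j\ge1}(-\lambda'\zeta)^j$ into monomials in $\zeta$, and apply Lemma 2 to each. This gives

$$E\sup_{|\lambda|\le r_0}|\mathbb G\{(W^\lambda-W_x)\phi\}|\le C\sum_{j\ge1}(d\|W\|_\infty r_0)^j\le Cr_0 .$$

Use this for $\phi=e_0$ and $\phi=\iota_r$, and integrate over $r\in I$. Since $E[W^\lambda e_v]=0$ for each fixed $\lambda$, (A.2) shows that

$$\sup_{v\in I}\Big|\sqrt{m\varphi}\sum_tw_te_v(X_t,Y_t)-\frac{\mathbb G(W_xe_v)}{g(x)}\Big|\quad\text{is negligible}.\tag{A.3}$$

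*The bias part.* Let $I_x$ be the interval of points within $1/(2M)$ of $\{v_p(x):p\in\mathcal P\}$. For $v\in I_x$ and $|z-x|\le h$, put

$$R_v(z)=\int\Pi(v-h_0s|z)K(s)ds-\Pi(v|x)-\nabla_x\Pi(v|x)'(z-x).$$

By A4, $|R_v|\le C\bar h^2$ and $|\partial_vR_v|\le C\bar h$. Because $\sum_tw_t(X_t-x)=0$, the difference $\hat\Pi(v|x)-\bar\Pi(v|x)$ equals

$$\int\sum_tw_te_{v-h_0s}(X_t,Y_t)K(s)ds+\Big\{\sum_tw_tR_v(X_t)-\int W(u)R_v(x+hu)du\Big\}.$$

Uniformly on $I_x$, the term in braces equals $\mathbb G(W_xR_v)/\{g(x)\sqrt{m\varphi}\}$ plus $\bar h^2$ times a negligible variable. Integrating $\partial_vR_v$ and applying Lemma 2 gives $E\sup_{I_x}|\mathbb G(W_xR_v)|\le C\bar h$.

Put $\mathbb D(v)=\sqrt{m\varphi}\{\hat\Pi(v|x)-\bar\Pi(v|x)\}$. From $\sqrt{m\varphi}\,\bar h^2=O(\sqrt{\log n})$, (A.2) and (A.3), we conclude that

$$\sup_{v\in I_x}|\mathbb D(v)-\mathbb G(W_xe_v)/g(x)|\quad\text{is negligible}.\tag{A.4}$$

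*Minimization.* Outside an event of probability $Cn^{-\varepsilon}$, we now have $\sup_{I_x}|\mathbb D|\le C\log n$. Near $\bar v_p$, the function $pv+\bar\Pi(v|x)$ exceeds its minimum by at least $(v-\bar v_p)^2/(2M)$. By convexity, every minimizer $\hat v_p$ in (2) satisfies $|\hat v_p-\bar v_p|^2\le C\log n/\sqrt{m\varphi}$, for all $p\in\mathcal P$. Comparing the two minima gives

$$\mathbb D(\hat v_p)\le p\sqrt{m\varphi}\,\{\hat\mu_p(x)-\bar\mu_p(x)\}\le\mathbb D(\bar v_p).$$

Both $\hat v_p$ and $\bar v_p$ are within $Cn^{-\varepsilon}$ of $v_p(x)$. By (A.2) and (A.4), both bounds equal $\mathbb G(W_xe_{v_p(x)})/g(x)$ up to a negligible error, uniformly in $p$. Dividing by $p\sigma_n$ finishes the proof. $\square$

**Proof of Lemma 4.** Part (i) is Theorem 3 of Chernozhukov et al. (2015), applied to $(Z,-Z)$, together with $E\|Z\|_\infty\le C\sqrt{\log n}$.

(ii) Put $\delta=(\log n)^{-0.6}$ and $\beta=\log(2n)/\delta$. The function

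$$F_\beta(z)=\beta^{-1}\log\sum_i(e^{\beta z_i}+e^{-\beta z_i})$$

lies between $\|z\|_\infty$ and $\|z\|_\infty+\delta$. Composing it with a smooth cutoff at scale $\delta$ gives $F$ with

$$1\{\|z\|_\infty\le t\}\le F(z)\le1\{\|z\|_\infty\le t+2\delta\}.$$

For $1\le r\le4$, direct differentiation shows that the absolute values of its partial derivatives of order $r$ sum to at most

$$L_r=C\beta^{r-1}/\delta\le C(\log n)^{1.6r-1}.$$

Let $F_j(z)=EF(z+\sqrt{1-j/k}\,Z)$ and $S_j=k^{-1/2}\sum_{i\le j}V_i$. The heat equation gives

$$F_{j-1}-F_j=(2k)^{-1}\langle\Gamma,\nabla^2F_j\rangle+O(L_4/k^2).$$

By Taylor's formula, $EF_j(S_j)-EF_{j-1}(S_{j-1})$ therefore equals

$$\frac{E\langle\nabla F_j(S_{j-1}),V_j\rangle}{\sqrt k}+\frac{E\langle\nabla^2F_j(S_{j-1}),V_jV_j'-\Gamma\rangle}{2k}+O\Big(\frac{L_3\tau^3}{k^{3/2}}+\frac{L_4}{k^2}\Big).$$

Apply the Hilbert space inequality with the Euclidean and Frobenius norms. The two expectations are $O(L_1\tau\sqrt N\bar\alpha)$ and $O(L_2\tau^2N\bar\alpha+L_2/k)$. Summing over $j$ gives, uniformly in $t$,

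$$|EF(S_k)-EF(Z)|\le C\{n^{-\varepsilon}+(\log n)^{-0.2}\tau^3+(\log n)^{-2.6}\}\to0.$$

Since $\delta\sqrt{\log n}\to0$, (ii) follows from (i).

(iii) Center $V_jV_j'$ at its conditional mean given $V_1,\dots,V_{j-1}$. Azuma's inequality and a union bound over the $N^2$ entries show that the average of the centered terms is $O_P(\tau^2\sqrt{\log n/k})$. Let $A$ be the conditional mean minus $EV_jV_j'$. The Hilbert space inequality, applied to $A/\|A\|_F$ (zero if $A=0$) and $V_jV_j'$, gives $E\|A\|_F\le C\tau^2N\bar\alpha$. This proves (iii).

(iv) Gaussian interpolation gives $|EF(Z^*)-EF(Z)|\le L_2(\log n)^{-3}\to0$. Now use (i). $\square$
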